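\documentclass[11pt,reqno,a4paper]{amsart}

\usepackage{amsfonts, amsmath, amsthm, amssymb}

\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\uP}{\overline{\mathbb{P}}}
\newcommand{\bY}{\mathbf{Y}}
\DeclareMathOperator{\osc}{osc}

\title[The optimal approach theoretic Anscombe theorem]{The optimal approach theoretic version of Anscombe's theorem with applications to random sums and in biostatistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Berckmoes bounded the failure of weak convergence under index randomization by a sum of three terms. We sharpen this to a sum of two terms, one for the random variables and one for the random indices, and prove that each is an exact worst case, so that neither can be lowered for any single sequence. For sums of i.i.d.\ variables, we compute the exact worst case for every sequence of random indices tending to infinity, and deduce a converse to the random central limit theorem.
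\end{abstract}

\maketitle

\section{Introduction}

A weakly convergent sequence may lose its limit when it is observed at random times. We want to know exactly how large the loss can be.

Let $\xi$ and $(\xi_n)_n$ be random variables on $(\Omega,\cF,\PP)$ with values in a separable metric space $(X,d)$. Let $(N_n)_n$ be random indices, that is, random variables with values in $\NN=\{1,2,\ldots\}$. We equip $\NN$ with the metric $r(m,k)=|\log(m/k)|$. In any metric space, $S^{(\delta)}$ denotes the closed $\delta$-neighbourhood of a set $S$. Put
$$W(k,\delta)=\{m\in\NN : r(m,k)\le\delta\},\qquad \osc(k,\delta)=\max_{m\in W(k,\delta)}d(\xi_k,\xi_m).$$
Approach theory (\cite{L15}) measures the failure of weak convergence and of convergence in probability by
\begin{align*}
\lambda_w(\xi_n\to\xi)&=\sup_{F\text{ closed}}\limsup_{n\to\infty}\left(\PP[\xi_n\in F]-\PP[\xi\in F]\right),\\
\lambda_\PP(\xi_n\to\xi)&=\sup_{\epsilon>0}\limsup_{n\to\infty}\PP[d(\xi_n,\xi)\ge\epsilon].
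\end{align*}
Anscombe's condition is the vanishing of
$$\chi_{\mathrm{Ansc}}\langle(\xi_n)_n\rangle=\sup_{\epsilon>0}\inf_{\delta>0}\limsup_{k\to\infty}\PP[\osc(k,\delta)\ge\epsilon].$$
The customary windows $[(1-\delta)k,(1+\delta)k]$ give the same number. Our starting point is the main theorem of \cite{B16}.

\begin{thm}[Berckmoes]\label{thm:B}
We have
\begin{equation}\label{eq:B}
\lambda_w(\xi_{N_n}\to\xi)\le\lambda_w(\xi_n\to\xi)+\chi_{\mathrm{Ansc}}\langle(\xi_n)_n\rangle+\inf_{(k_n)_n}\lambda_\PP\left(\frac{N_n}{k_n}\to1\right),
\end{equation}
where $(k_n)_n$ ranges over the sequences of positive numbers tending to $\infty$.
\end{thm}

This contains Anscombe's theorem (\cite{A52}): under Anscombe's condition, weak convergence passes from $(\xi_n)_n$ to $(\xi_{N_n})_n$ if $N_n/k_n\to1$ in probability.

There are many qualitative extensions. For normalized sums of i.i.d.\ variables, it suffices that $N_n/k_n$ converges in probability to a positive random variable (\cite{R60} for discrete limits, \cite{M62} and \cite{BHR63} in general). For general sequences, this requires stable convergence and a stronger oscillation condition (\cite{G71}, \cite{A78}, \cite{BCPR14}). Aldous \cite{A78} showed that Anscombe's condition is necessary in Anscombe's theorem, and considered indices which are nearly constant on the cells of a finite partition; see also \cite{CR80}. Weak forms of independence between indices and variables are studied in \cite{DDW84} and \cite{S92}.

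In section 2, we prove an inequality
$$\lambda_w(\xi_{N_n}\to\xi)\le\Gamma(\xi_n\to\xi)+\kappa\langle(N_n)_n\rangle,$$
in which $\Gamma$ is at most the sum of the first two terms in (\ref{eq:B}) and $\kappa$ is at most the third. Both improvements can be strict. We then show that $\Gamma$ and $\kappa$ are exact worst cases, for every given $(\xi_n)_n$ and every given $(N_n)_n$ respectively. Hence this is the best additive inequality which contains Anscombe's theorem. The inequality and the exactness of $\kappa$ are also obtained for stable convergence.

In section 3, we fix any random indices tending to $\infty$ and compute the largest deviation from the central limit theorem over all i.i.d.\ sequences on $\Omega$ with a given law. It follows that the condition of \cite{M62} and \cite{BHR63} is necessary for the theorem to hold for all these sequences, up to passing to subsequences and splitting $\Omega$ into countably many pieces. To our knowledge, the exact formulas and this converse are new. In section 4, we improve the biostatistical application of \cite{B16}.

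\section{The optimal version of Anscombe's theorem}

Fix $\sigma$-algebras $\cH\subset\cG\subset\cF$. The $\xi_n$ are assumed to be $\cG$-measurable, which is no restriction since $\cG=\cF$ is allowed, and the $N_n$ are arbitrary. The setting of Theorem \ref{thm:B} is that of trivial $\cH$. Larger $\cH$ correspond to stable convergence.

A \emph{partition} is a finite partition $\cP$ of $\Omega$ into sets of $\cH$, null cells being ignored. For events $E_k$, put
$$\uP\langle E_k\rangle=\sup_{\cP}\sum_{A\in\cP}\limsup_{k\to\infty}\PP[A\cap E_k].$$
This is monotone and subadditive, and equals $\limsup_k\PP[E_k]$ if $\cH$ is trivial. Define
\begin{align*}
\lambda_\cH(\xi_n\to\xi)&=\sup_{F\text{ closed}}\left(\uP\langle\xi_k\in F\rangle-\PP[\xi\in F]\right),\\
\chi_\cH\langle(\xi_n)_n\rangle&=\sup_{\epsilon>0}\inf_{\delta>0}\uP\langle\osc(k,\delta)\ge\epsilon\rangle.
\end{align*}
For trivial $\cH$, these are $\lambda_w$ and $\chi_{\mathrm{Ansc}}$. In general, $\lambda_\cH$ vanishes if $\xi_n\to\xi$ weakly and the convergence is $\cH$-stable, that is, $(\xi_n)_n$ has a limit law conditionally on each nonnull set in $\cH$. Our first index is
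$$\Gamma(\xi_n\to\xi)=\sup_{F\text{ closed}}\inf_{\delta>0}\left(\uP\langle\exists m\in W(k,\delta):\xi_m\in F\rangle-\PP[\xi\in F]\right).$$

For probability measures $p,q$ on $\NN$, consider the parametrized Prokhorov distance
$$\rho_\delta(p,q)=\sup_{S\subset\NN}\left(p(S)-q(S^{(\delta)})\right).$$
Finite sets $S$ suffice here. If $N$ is a random index with conditional law $p$ given $\cG$, put
$$D(N;\delta,M,\cP)=\inf_q\EE[\rho_\delta(p,q)],$$
where $q$ ranges over the random probability measures on $\{M,M+1,\ldots\}$ which are constant on each cell of $\cP$. Our second index is
$$\kappa\langle(N_n)_n\rangle=\sup_{\delta>0,\,M\in\NN}\ \inf_{\cP}\ \limsup_{n\to\infty}D(N_n;\delta,M,\cP).$$
It measures how far $N_n$ is from a large index which, on each cell of a fixed partition, is independent of $\cG$. We omit the arguments of the indices when they are clear.

If $q$ is the point mass at a $\cP$-measurable index $K$, then $\rho_\delta(p,q)=1-p(W(K,\delta))$. Hence
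\begin{equation}\label{eq:Dirac}
D(N;\delta,M,\cP)\le\inf\left\{\PP[r(N,K)>\delta] : K\ge M\text{ is }\cP\text{-measurable}\right\}.
\end{equation}
Equality holds if $N$ is $\cG$-measurable, because then $\rho_\delta(p,q)=1-q(W(N,\delta))$ is affine in $q$.

\begin{lem}\label{lem:set}
Let $S$ be a random subset of $\NN$ with $\{m\in S\}\in\cG$ for all $m$, and let $\delta>0$. Then
$$\limsup_{n\to\infty}\PP[N_n\in S]\le\uP\langle k\in S^{(\delta)}\rangle+\kappa\langle(N_n)_n\rangle.$$
\end{lem}

\begin{proof}
Passing to a subsequence does not increase $\kappa$. So we may assume that $\PP[N_n\in S]$ converges, and that $\PP[N_n=m]$ converges to some $a_m$ for each $m$. Fix $\epsilon>0$ and choose $M$ with $\sum_{m\ge Me^{-\delta}}a_m<\epsilon$. Let $p_n$ be the conditional law of $N_n$ given $\cG$. There are a partition $\cP$ and $\cP$-measurable laws $q_n$ on $\{M,M+1,\ldots\}$ with $\EE[\rho_\delta(p_n,q_n)]<\kappa+\epsilon$ for large $n$. Choose $M'>M$ such that
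\begin{equation}\label{eq:Mprime}
\sum_{A\in\cP}\sup_{k>M'}\PP[A\cap\{k\in S^{(\delta)}\}]\le\uP\langle k\in S^{(\delta)}\rangle+\epsilon,
\end{equation}
and put $T=S\setminus[Me^{-\delta},M'e^\delta]$. Then $T^{(\delta)}\subset S^{(\delta)}\setminus[M,M']$, so $\EE[q_n(T^{(\delta)})]$ is at most the left-hand side of (\ref{eq:Mprime}). For large $n$, we also have $\PP[N_n\in S\setminus T]<\epsilon$, and therefore
\begin{align*}
\PP[N_n\in S]\le\EE[p_n(T)]+\epsilon&\le\EE[q_n(T^{(\delta)})]+\kappa+2\epsilon\\
&\le\uP\langle k\in S^{(\delta)}\rangle+\kappa+3\epsilon.\qedhere
\end{align*}
\end{proof}

\begin{thm}[Optimal approach theoretic Anscombe]\label{thm:main}
We have
\begin{equation}\label{eq:main}
\lambda_w(\xi_{N_n}\to\xi)\le\Gamma(\xi_n\to\xi)+\kappa\langle(N_n)_n\rangle.
\end{equation}
Moreover,
\begin{equation}\label{eq:compare}
\Gamma\le\lambda_\cH+\chi_\cH\qquad\text{and}\qquad\kappa\le\inf_{(k_n)_n}\lambda_\PP\left(\frac{N_n}{k_n}\to1\right).
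\end{equation}
\end{thm}

\begin{proof}
For (\ref{eq:main}), apply Lemma \ref{lem:set} to $S=\{m:\xi_m\in F\}$, and take the infimum over $\delta$ and the supremum over closed $F$.

If $\xi_m\in F$ for some $m\in W(k,\delta)$, then $\xi_k\in F^{(\epsilon)}$ or $\osc(k,\delta)\ge\epsilon$. Thus
$$\inf_{\delta>0}\uP\langle\exists m\in W(k,\delta):\xi_m\in F\rangle\le\PP[\xi\in F^{(\epsilon)}]+\lambda_\cH+\chi_\cH,$$
and $\epsilon\downarrow0$ gives the first part of (\ref{eq:compare}). The second part follows from (\ref{eq:Dirac}) with $K=\lceil k_n\rceil$.
\end{proof}

For trivial $\cH$, this implies Theorem \ref{thm:B}, and both inequalities in (\ref{eq:compare}) can be strict. If $\xi$ is uniform on $[0,1]$ and $(\xi_n)_n$ alternates between two independent copies of $\xi$, then $\chi_{\mathrm{Ansc}}=1$, but $\Gamma=\max_t t(1-t)=1/4$. If $N_n$ is uniform on $\{n,\ldots,2n\}$ and independent of $\cG$, then the last term of (\ref{eq:B}) is $1$, but $\kappa=0$.

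For general $\cH$, we have $\kappa=0$ whenever $k_n\to\infty$ and $N_n/k_n$ converges in probability to an $\cH$-measurable $U>0$: discretize $U$ in (\ref{eq:Dirac}). Furthermore, Lemma \ref{lem:set} with $S=\{m:\xi_m\in F,\ \osc(m,\delta)<\epsilon\}$ gives
$$\lambda_w(\xi_{N_n}\to\xi)\le\lambda_\cH+\sup_{\epsilon>0}\inf_{\delta>0}\limsup_{n\to\infty}\PP[\osc(N_n,\delta)\ge\epsilon]+\kappa.$$
All three terms vanish under the hypotheses of \cite[Theorem 2]{BCPR14}, so this is a quantitative version of that result for a larger class of indices.

We now turn to optimality. The following lemma converts a large value of $D$ into a slowly oscillating sequence whose mean is raised by sampling at $N$.

\begin{lem}\label{lem:dual}
Suppose that $D(N;\delta,M,\cP)>\theta>0$. Let $0<\epsilon<1$ and $L=2/(\epsilon\delta)$. Then there are $\cG$-measurable $(h_m)_m$ and a $\cP$-measurable $x$, all with values in $[0,1]$, such that
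\begin{itemize}
\item[(a)] $|h_m-h_k|\le L\,r(m,k)$ for all $m,k$,
\item[(b)] $\EE[h_m\mid\cP]=x$ for all $m\ge M$,
\item[(c)] $\EE[h_N]-\EE[x]\ge(1-\epsilon)\theta$.
\end{itemize}
\end{lem}

\begin{proof}
Let $\mathcal{C}$ consist of the sequences $f=(f_m)_m$ in $L^2(\cG)$ with $0\le f_m\le1$ and $|f_m-f_k|\le r(m,k)/\delta$. It is convex, and compact in the product of the weak topologies. For $p,q$ as in the definition of $D$, put
$$\Phi(f,q)=\sum_m\EE[f_m(p(m)-q(m))].$$
This is affine in each variable, and continuous in $f$ because the series converges uniformly on $\mathcal{C}$.

For a $\cG$-measurable random finite set $S$, the choice $f_m=(1-r(m,S)/\delta)^+$ gives $\Phi(f,q)\ge\EE[p(S)-q(S^{(\delta)})]$. There are only countably many finite sets, so a nearly optimal $S$ can be chosen measurably. Hence $\max_f\Phi(f,q)\ge\EE[\rho_\delta(p,q)]>\theta$ for every $q$.

By the minimax theorem (\cite{F53}), $\max_f\inf_q=\inf_q\max_f$ for a biaffine function which is continuous in a variable $f$ ranging over a compact convex set. So one $f\in\mathcal{C}$ satisfies $\Phi(f,q)\ge\theta$ for all $q$. Letting $q$ be a point mass on each cell, we get
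$$\EE[f_N]-\EE\Big[\sup_{k\ge M}\EE[f_k\mid\cP]\Big]\ge\theta.$$

Put $g_m=(1-\epsilon)f_m$, $x=\sup_{k\ge M}\EE[g_k\mid\cP]$, $y_m=\min\{x,\EE[g_m\mid\cP]\}$, and
$$h_m=1-(1-g_m)\frac{1-x}{1-y_m}.$$
Then (b) holds. Also $g_m\le h_m\le1$, which gives (c). Finally, $1-g_m$ and $(1-x)/(1-y_m)$ lie in $[0,1]$. Since $y_m\le x\le1-\epsilon$, they are Lipschitz in $m$ with constants $1/\delta$ and $1/(\epsilon\delta)$. This gives (a).
\end{proof}

\begin{thm}[Exactness of both indices]\label{thm:exact}
\leavevmode
\begin{itemize}
\item[(i)] Suppose that $\PP$ is atomless on $\cG$, that $\cH$ is countably generated, and that $X$ has at least two points. Then, for every $(N_n)_n$,
$$\kappa\langle(N_n)_n\rangle=\sup\lambda_w(\xi_{N_n}\to\xi),$$
where the supremum is over all $\xi$ and all $\cG$-measurable $(\xi_n)_n$ with $\lambda_\cH=\chi_\cH=0$.
\item[(ii)] Suppose that $\cH$ is trivial. Then, for every $\xi$ and $(\xi_n)_n$,
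$$\Gamma(\xi_n\to\xi)=\sup\lambda_w(\xi_{N_n}\to\xi),$$
where the supremum is over all $(N_n)_n$ such that $N_n/k_n\to1$ in probability for some $k_n\to\infty$.
\end{itemize}
\end{thm}

\begin{proof}
In both cases, Theorem \ref{thm:main} shows that the supremum is at most the index.

For (ii), fix a closed set $F$. Let $E(k,\delta)$ be the event that $\xi_m\in F$ for some $m\in W(k,\delta)$, and put $c=\inf_\delta\limsup_k\PP[E(k,\delta)]$. Choose $k_n\ge n$ with $\PP[E(k_n,1/n)]>c-1/n$. Let $N_n$ be the first $m\in W(k_n,1/n)$ with $\xi_m\in F$, or $k_n$ if there is none. Then $N_n/k_n\to1$ and $\lambda_w(\xi_{N_n}\to\xi)\ge c-\PP[\xi\in F]$.

For (i), identify two points of $X$ with $0$ and $1$. Let $0<\theta<\kappa$ and $0<\epsilon<1$.

\emph{Step 1: choice of blocks.} Let $(\cP_j)_j$ be a refining sequence of partitions generating $\cH$. There are $\delta$, $M$ and $n_1<n_2<\cdots$ with $D(N_{n_j};\delta,M,\cP_j)>\theta$. Lemma \ref{lem:dual} provides $(h^j_m)_m$ and $x_j$, with $L$ independent of $j$. Passing to a subsequence, we may assume that $x_j\to x$ weakly in $L^2$ and that $\PP[N_{n_j}=m]\to a_m$ for each $m$.

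Choose $m_0\ge M$ with $\sum_{m>m_0}a_m<\epsilon$. Passing recursively to a further subsequence, we find integers $m_j\ge3m_{j-1}$ such that
\begin{equation}\label{eq:blocks}
\PP[m_0<N_{n_j}\le3m_{j-1}]<\epsilon,\qquad\PP[N_{n_j}>m_j]<\epsilon\qquad(j\ge1).
\end{equation}

\emph{Step 2: construction.} Put $\xi_m=1$ for $m\le m_0$. Suppose that $\xi_m\in\{0,1\}$ has been defined for $m\le m_{j-1}$, and let $p_j$ be the conditional law of $N_{n_j}$ given $\cG$. Choose a finite $\sigma$-algebra $\cA_j\subset\cG$ which contains $\cP_j$, makes $\xi_{m_{j-1}}$ measurable, and satisfies
\begin{equation}\label{eq:approx}
\sum_{m\le m_j}\EE\big|p_j(m)-\EE[p_j(m)\mid\cA_j]\big|<\epsilon.
\end{equation}
As $\PP$ is atomless on $\cG$, there is a $\cG$-measurable $U_j$ which is uniform on $(0,1)$ and independent of $\cA_j$. For $m$ in the block $[m_{j-1},m_j]$, put $t_m=\min\{1,\log(m/m_{j-1})\}$ and
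$$g_m=(1-t_m)\xi_{m_{j-1}}+t_m\EE[h^j_m\mid\cA_j],\qquad\xi_m=1_{\{U_j<g_m\}}.$$
At $m=m_{j-1}$, this agrees with the earlier definition of $\xi_m$. On the block, $\EE[\xi_m\mid\cA_j]=g_m$ and $|g_m-g_k|\le(L+1)r(m,k)$. Also $t_m=1$ for $m\ge3m_{j-1}$.

\emph{Step 3: $\lambda_\cH=\chi_\cH=0$.} Let $A\in\sigma(\cP_i)$. For $j>i$ and $m$ in the $j$th block, Lemma \ref{lem:dual}(b) gives
$$\EE[1_A\xi_m]=(1-t_m)\EE[1_Ax_{j-1}]+t_m\EE[1_Ax_j].$$
Hence $\EE[1_A\xi_m]\to\EE[1_Ax]$. By approximation, this holds for all $A\in\cH$. So $\lambda_\cH(\xi_n\to\xi)=0$ for a $\{0,1\}$-valued $\xi$ with $\PP[\xi=1]=\EE[x]$.

For $\eta<1/2$ and large $k$, the window $W(k,\eta)$ meets at most two blocks, and if it meets two, it contains their common endpoint. On its intersection with the $j$th block, $g_m$ varies by at most $2\eta(L+1)$. This number therefore bounds the probability, given $\cA_j$, that $\xi_m$ is not constant there. Consequently
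$$\limsup_{k\to\infty}\PP[A\cap\{\osc(k,\eta)>0\}]\le4\eta(L+1)\PP[A]$$
for $A\in\bigcup_i\sigma(\cP_i)$, and by approximation for all $A\in\cH$. Thus $\chi_\cH=0$.

\emph{Step 4: the effect of sampling.} We have
$$\PP[\xi_{N_{n_j}}=1]-\EE[h^j_{N_{n_j}}]=\sum_m\EE[p_j(m)(\xi_m-h^j_m)].$$
The terms with $m\le m_0$ are nonnegative. For $3m_{j-1}<m\le m_j$, we have $\EE[\xi_m-h^j_m\mid\cA_j]=0$, so by (\ref{eq:approx}) these terms sum to at least $-\epsilon$. By (\ref{eq:blocks}), the remaining terms sum to at least $-2\epsilon$. Now Lemma \ref{lem:dual}(c) yields
$$\PP[\xi_{N_{n_j}}=1]-\EE[x_j]\ge(1-\epsilon)\theta-3\epsilon.$$
Since $\EE[x_j]\to\PP[\xi=1]$, we obtain $\lambda_w(\xi_{N_n}\to\xi)\ge(1-\epsilon)\theta-3\epsilon$. As $\theta$ and $\epsilon$ were arbitrary, (i) follows.
\end{proof}

\begin{cor}\label{cor:best}
Let $\cH$ be trivial, and let $\cG$ and $X$ be as in Theorem \ref{thm:exact}(i). Suppose that
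$$\lambda_w(\xi_{N_n}\to\xi)\le\Gamma'(\xi_n\to\xi)+\kappa'\langle(N_n)_n\rangle$$
for all $\xi$, all $\cG$-measurable $(\xi_n)_n$ and all $(N_n)_n$. Suppose also that this inequality contains Anscombe's theorem, in the sense that $\Gamma'$ vanishes under weak convergence and Anscombe's condition, and $\kappa'$ vanishes if $N_n/k_n\to1$ in probability for some $k_n\to\infty$. Then $\Gamma'\ge\Gamma$ and $\kappa'\ge\kappa$ for all sequences.
\end{cor}

\begin{proof}
Take the two suprema of Theorem \ref{thm:exact} in the assumed inequality.
\end{proof}

Notice that, for nontrivial $\cH$, we claim exactness only for $\kappa$.

\section{An application to random sums}

The extremal sequences in Theorem \ref{thm:exact} were built for the purpose. We now find the worst case among normalized sums.

In this section, $\cH=\cG=\cF$, the measure $\PP$ is atomless, and $N_n\to\infty$ in probability. Fix a law $\nu$ on $\RR$ with mean $0$ and variance $1$. Let $\cI_\nu$ be the set of all i.i.d.\ sequences $\bY=(Y_i)_i$ on $\Omega$ with law $\nu$, modulo null sets. It is a nonempty complete metric space for the distance $\sum_i2^{-i}\EE[\min\{1,|Y_i-Y_i'|\}]$. For $\bY\in\cI_\nu$, put
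$$Z_m=\frac{1}{\sqrt m}\sum_{i=1}^mY_i,$$
and let $\osc$ refer to this sequence. Let $Z$ have the standard normal law $\gamma$.

For $0<y<1$, $\delta>0$ and $\PP[A]>0$, define
\begin{equation}\label{eq:c}
c_{y,\delta}(N\mid A)=\inf_{K\subset\NN\text{ finite}}\left(y-y^{|K|}+\PP[N\notin K^{(\delta)}\mid A]\right),
\end{equation}
the empty set being allowed, and put
$$\Lambda_{y,\delta}=\inf_\cP\limsup_{n\to\infty}\sum_{A\in\cP}\PP[A]\,c_{y,\delta}(N_n\mid A),\qquad\Lambda\langle(N_n)_n\rangle=\sup_{y,\delta}\Lambda_{y,\delta}.$$
Thus $N_n$ may now be compared with $j$ deterministic indices at once, at the price $y-y^j$. Allowing only $j=1$ gives back $\kappa$. Indeed, equality holds in (\ref{eq:Dirac}), and the constraint $K\ge M$ there costs at most $\PP[N_n\le Me^\delta]\to0$, so
\begin{equation}\label{eq:kappa}
\kappa=\sup_{\delta>0}\inf_\cP\limsup_{n\to\infty}\sum_{A\in\cP}\PP[A]\inf_{k\in\NN}\PP[r(N_n,k)>\delta\mid A].
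\end{equation}

A \emph{Gaussian chain} with parameters $\alpha_1,\ldots,\alpha_{j-1}\in[0,1]$ is a vector $G=(G_1,\ldots,G_j)$ with $G_{i+1}=\alpha_iG_i+\sqrt{1-\alpha_i^2}\,\zeta_i$, where $G_1,\zeta_1,\ldots,\zeta_{j-1}$ are independent with law $\gamma$. The first lemma is a form of R\'enyi's classical mixing property.

\begin{lem}\label{lem:mix}
Let $\bY\in\cI_\nu$ and $\PP[A]>0$.
\begin{itemize}
\item[(a)] For $\epsilon>0$, we have $\limsup_k\PP[\osc(k,\delta)\ge\epsilon\mid A]\le w(\epsilon,\delta)$, where $w(\epsilon,\delta)$ does not depend on $A$ and tends to $0$ as $\delta\downarrow0$.
\item[(b)] Suppose that $k_{n,1}<\cdots<k_{n,j}$, $k_{n,1}\to\infty$ and $k_{n,i}/k_{n,i+1}\to\alpha_i^2$. Then, under $\PP[\,\cdot\mid A]$, the vector $(Z_{k_{n,i}})_{i\le j}$ converges weakly to the Gaussian chain with parameters $\alpha_i$.
\end{itemize}
\end{lem}

\begin{proof}
Put $w(\epsilon,\delta)=\limsup_k\PP[\osc(k,\delta)\ge\epsilon/2]$. This tends to $0$ with $\delta$, because $(Z_m)_m$ satisfies Anscombe's condition by Kolmogorov's inequality (\cite{G88}, proof of Theorem 3.1). For $A=\Omega$, (b) follows from the central limit theorem, applied to the independent sums between consecutive indices.

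For general $A$, backward martingale convergence and the zero-one law give
$$\sup\left\{|\PP[E\mid A]-\PP[E]| : E\in\sigma(Y_i:i>l)\right\}\to0\qquad(l\to\infty).$$
For fixed $l$, deleting $Y_1,\ldots,Y_l$ changes $Z_m$ by an amount which tends to $0$ pointwise as $m\to\infty$. So (a) and (b) follow by deleting these summands, passing to the limit, and then letting $l\to\infty$.
\end{proof}

Every sequence of $j$-element sets whose minima tend to $\infty$ has a subsequence as in (b). With the portmanteau theorem, this turns bounds for Gaussian chains into bounds which hold uniformly over all large indices.

For equal parameters, the next inequality is of Blakley--Roy type (\cite{BR65}). To allow unequal parameters, we use the doubly stochastic scaling of a positive kernel, an idea familiar from \cite{S64}.

\begin{lem}\label{lem:chain}
For every Gaussian chain $(G_1,\ldots,G_j)$ and every Borel set $B$,
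$$\PP[G_1\in B,\ldots,G_j\in B]\ge\gamma(B)^j.$$
\end{lem}

\begin{proof}
Deleting repeated variables, we may assume that all $\alpha_i<1$. By inner regularity, we may assume that $B$ is compact with $b=\gamma(B)>0$. Put $\mu=\gamma(\,\cdot\mid B)$. The density $k_i$ of $(G_i,G_{i+1})$ with respect to $\gamma\otimes\gamma$ is continuous, positive and symmetric. Define a continuous map $T$ of $C(B)$ into itself by
$$T\phi(u)=-\log\int k_i(u,v)e^{\phi(v)}\mu(dv).$$
Then $|T\phi(u)-T\phi(u')|\le\max_{v\in B}|\log k_i(u,v)-\log k_i(u',v)|$. So, for fixed $u_0\in B$, the map $\phi\mapsto T\phi-T\phi(u_0)$ has relatively compact range, and it has a fixed point $\phi$ by Schauder's theorem. Thus $T\phi=\phi+c$ for a constant $c$, and $\phi_i=\phi+c/2$ satisfies $T\phi_i=\phi_i$. This means that the symmetric kernel
$$\widetilde k_i(u,v)=e^{\phi_i(u)+\phi_i(v)}k_i(u,v)$$
has $\mu$-integral $1$ in each variable.

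Since $\alpha_i\ge0$, the pair $(G_i,G_{i+1})$ can be realized as conditionally i.i.d.\ given a common normal summand. With $g=e^{\phi_i}1_B/b$, Jensen's inequality therefore gives
$$1=\EE[g(G_i)g(G_{i+1})]\ge\left(\EE[g(G_i)]\right)^2\ge\exp\left(2\int\phi_i\,d\mu\right).$$
So $\int\phi_i\,d\mu\le0$.

Let $\widetilde\mu$ have density $\prod_{i<j}\widetilde k_i(u_i,u_{i+1})$ with respect to $\mu^{\otimes j}$. It is a probability measure with all marginals equal to $\mu$. By the Markov property and Jensen's inequality,
\begin{align*}
\PP[G\in B^j]&=b^j\int\exp\Big(-\sum_{i<j}\big(\phi_i(u_i)+\phi_i(u_{i+1})\big)\Big)\,d\widetilde\mu\\
&\ge b^j\exp\Big(-2\sum_{i<j}\int\phi_i\,d\mu\Big)\ge b^j.\qedhere
\end{align*}
\end{proof}

\begin{lem}\label{lem:periodic}
Let $0<y<1$, $\delta,\eta>0$ and $J\in\NN$. There is a closed set $B\subset\RR$ with $\gamma(\partial B)=0$ such that $|\PP[G\in B^j]-y^j|<\eta$ for all Gaussian chains $G$ of length $j\le J$ with parameters at most $e^{-\delta/2}$.
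\end{lem}

\begin{proof}
The covariance matrices of these chains form a compact family of positive definite matrices, so their eigenvalues are at least some $c>0$. By its Fourier expansion, the density of $RG$ modulo $\mathbb{Z}^j$ differs from $1$ by at most $\sum_{l\in\mathbb{Z}^j\setminus\{0\}}e^{-2\pi^2cR^2|l|^2}$. Take $B=\{u:Ru\in[0,y]+\mathbb{Z}\}$ with $R$ large.
\end{proof}

We also need the finite form of Strassen's theorem (\cite{S65}), which is a case of the max-flow min-cut theorem. If $\mu_1,\mu_2$ are laws on finite sets and $\mathcal{R}$ is a relation between these sets, then some coupling of $\mu_1$ and $\mu_2$ gives the complement of $\mathcal{R}$ the mass
\begin{equation}\label{eq:flow}
\max_S\big(\mu_1(S)-\mu_2(\mathcal{R}(S))\big),
\end{equation}
where $\mathcal{R}(S)$ is the set of points related to a point of $S$. Its use for selecting a point from a random set goes back to \cite{A83}.

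\begin{thm}[Exact worst case for random sums]\label{thm:sums}
For every $\bY\in\cI_\nu$,
$$\lambda_w(Z_{N_n}\to Z)\le\Lambda\langle(N_n)_n\rangle,$$
and equality holds for all $\bY$ in a dense $G_\delta$ subset of $\cI_\nu$. Furthermore, $\kappa/2\le\Lambda\le\kappa$.
\end{thm}

\begin{proof}
\emph{Step 1: the upper bound.} Let $F$ be closed with $\emptyset\ne F\ne\RR$. For small $\epsilon>0$, the number $y=1-\gamma(F^{(\epsilon)})$ lies in $(0,1)$. Given $\eta>0$, choose $J$ with $y^J<\eta$, and then $\delta$ with $Jw(\epsilon,\delta)<\eta$.

Let $\cP$ be any partition. Apply Lemmas \ref{lem:mix}(b) and \ref{lem:chain} to the open set $\RR\setminus F^{(\epsilon)}$. We find $M$ such that, for all $A\in\cP$ and all $K\subset[M,\infty)$ with $|K|\le J$,
$$\PP[Z_k\notin F^{(\epsilon)}\text{ for all }k\in K\mid A]\ge y^{|K|}-\eta.$$
After enlarging $M$, Lemma \ref{lem:mix}(a) gives
$$\PP[Z_m\notin F\text{ for all }m\in K^{(\delta)}\mid A]\ge y^{|K|}-2\eta.$$
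For arbitrary $K$ with $|K|\le J$, we apply this to $K\cap[M,\infty)$ and get
\begin{align*}
\PP[Z_{N_n}\in F\mid A]-(1-y)&\le y-y^{|K|}+\PP[N_n\notin K^{(\delta)}\mid A]\\
&\quad+\PP[N_n\le Me^\delta\mid A]+2\eta.
\end{align*}
For $|K|>J$ this is trivial, since then $y^{|K|}<\eta$. Take the infimum over $K$, average over $A$, let $n\to\infty$, and take the infimum over $\cP$. The result is
$$\limsup_{n\to\infty}\PP[Z_{N_n}\in F]-\gamma(F^{(\epsilon)})\le\Lambda_{y,\delta}+2\eta\le\Lambda+2\eta.$$
Now let $\eta\downarrow0$ and $\epsilon\downarrow0$.

\emph{Step 2: reduction of equality to a density statement.} Fix $y$, $\delta$ and $\eta$. Choose $J$ with $y^J<\eta$, and $B$ as in Lemma \ref{lem:periodic}. For $l\in\NN$, put
$$O_l=\left\{\bY\in\cI_\nu:\PP[Z_{N_n}\in B]<y-\Lambda_{y,\delta}+5\eta\text{ for some }n\ge l\right\}.$$
This set is open, because $B$ is closed and $\bY\mapsto Z_{N_n}$ is continuous in probability. We show in Step 3 that it is dense.

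Since $\gamma(B)>y-\eta$ and $\gamma(\partial B)=0$, testing with the closure of $\RR\setminus B$ gives $\lambda_w(Z_{N_n}\to Z)\ge\Lambda_{y,\delta}-6\eta$ on $\bigcap_lO_l$. Intersect these sets along a sequence of triples $(y,\delta,\eta)$ with $\Lambda_{y,\delta}-6\eta\to\Lambda$. By Baire's theorem, this gives the required dense $G_\delta$ set.

\emph{Step 3: density.} Fix $\bY\in\cI_\nu$ and a neighbourhood of it. Take $s$ large, and split $\RR^s$ into finitely many Borel sets of small diameter and one set of small $\nu^{\otimes s}$-measure. Let $\cP$ be the partition of $\Omega$ induced by $(Y_1,\ldots,Y_s)$. If these choices are fine enough, the neighbourhood contains every $\bY'$ which has the same conditional law as $\bY$ on each cell of $\cP$. Indeed, such a $\bY'$ lies in $\cI_\nu$, and its first $s$ coordinates almost surely fall into the same Borel set as those of $\bY$.

Call $K\subset\NN$ separated if its points have mutual distances greater than $\delta$. By Lemmas \ref{lem:mix}(b) and \ref{lem:periodic}, there is $M$ such that
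\begin{equation}\label{eq:sep}
\PP[Z_k\in B\text{ for all }k\in K\mid A]\le y^{|K|}+2\eta
\end{equation}
for all $A\in\cP$ and all finite separated $K\subset[M,\infty)$. For $|K|\le J$, the lemmas give this with $\eta$ in place of $2\eta$. For larger $K$, use a subset with $J$ elements and $y^J<\eta$.

Choose $n\ge l$ and a finite set $T\subset\NN\cap[M,\infty)$ such that
\begin{equation}\label{eq:choice}
\sum_{A\in\cP}\PP[A]\,c_{y,\delta}(N_n\mid A)>\Lambda_{y,\delta}-\eta,\qquad\PP[N_n\notin T]<\eta.
\end{equation}
Consider the random set $H=\{m\in T:Z_m\notin B\}$. Fix $A\in\cP$. For $S\subset T$, let $K$ be a maximal separated subset of $S$. Then $K\subset S\subset K^{(\delta)}$, so (\ref{eq:sep}) and (\ref{eq:c}) give
\begin{align*}
\PP[N_n\in S\mid A]-\PP[H\cap S\ne\emptyset\mid A]&\le y^{|K|}+2\eta-\PP[N_n\notin K^{(\delta)}\mid A]\\
&\le y-c_{y,\delta}(N_n\mid A)+2\eta.
\end{align*}
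Let $N^*=N_n$ if $N_n\in T$, and $N^*=0$ otherwise. By (\ref{eq:flow}), the conditional laws of $N^*$ and $H$ given $A$ have a coupling under which $N^*\notin H$ has probability at most
\begin{equation}\label{eq:fail}
\PP[N_n\notin T\mid A]+y-c_{y,\delta}(N_n\mid A)+2\eta.
\end{equation}
Extend it to a coupling of the conditional laws of $N^*$ and $\bY$ given $A$, by drawing the sequence from its conditional law given $A$ and $H$.

The coupling prescribes a law on $\RR^\NN$ for each value $m$ of $N^*$. Since $\PP$ is atomless, we can define $\bY'$ on each nonnull set $A\cap\{N^*=m\}$ so that it has this conditional law. Then $\bY'$ has the same conditional law as $\bY$ on each cell of $\cP$. By (\ref{eq:choice}) and (\ref{eq:fail}), its normalized sums satisfy $\PP[Z'_{N_n}\in B]\le y-\Lambda_{y,\delta}+4\eta$. So $\bY'\in O_l$.

\emph{Step 4: comparison with $\kappa$.} Taking singletons in (\ref{eq:c}) and using (\ref{eq:kappa}) gives $\Lambda\le\kappa$. Conversely, put $u=\sup_k\PP[r(N_n,k)\le\delta\mid A]$. If $|K|=j$, then $\PP[N_n\notin K^{(\delta)}\mid A]\ge(1-ju)^+$, while
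$$2^{-j}\le2^{-j}\big(ju+(1-ju)^+\big)\le u/2+(1-ju)^+.$$
Hence $c_{1/2,\delta}(N_n\mid A)\ge(1-u)/2$, and (\ref{eq:kappa}) gives $\Lambda\ge\kappa/2$.
\end{proof}

Notice that the worst case does not depend on $\nu$. As an example, let $N_n=nT_n$, where the $T_n$ are i.i.d.\ and take $s$ values in $\NN$ with probabilities $p_1\ge\cdots\ge p_s$. The conditional law of $T_n$ given a fixed nonnull event converges to its unconditional law, so $\kappa=1-p_1$ and
$$\Lambda=\sup_{0<y<1}\ \min_{0\le j\le s}\left(y-y^j+p_{j+1}+\cdots+p_s\right).$$
For $s=2$, we get $\kappa=p_2$ and $\Lambda=\min\{p_2,1/4\}$. So both constants in $\kappa/2\le\Lambda\le\kappa$ are attained.

We can now identify the random indices which always preserve the central limit theorem. The sufficiency of (3) and (4) below is essentially known (\cite{M62}, \cite{BHR63}, \cite{A78}). The point is their necessity.

\begin{cor}[Converse to the random central limit theorem]\label{cor:converse}
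The following are equivalent.
\begin{itemize}
\item[(1)] $Z_{N_n}\to Z$ weakly for every $\bY\in\cI_\nu$.
\item[(2)] $Z_{N_n}\to Z$ weakly for all $\bY$ in a nonmeagre subset of $\cI_\nu$.
\item[(3)] $\kappa\langle(N_n)_n\rangle=0$.
\item[(4)] Every subsequence of $(N_n)_n$ has a further subsequence along which $N_n/k_{n,I}\to U$ in probability, for some positive numbers $k_{n,i}$, some $\NN$-valued random variable $I$, and some $(0,\infty)$-valued random variable $U$.
\end{itemize}
\end{cor}

\begin{proof}
By Theorem \ref{thm:sums}, each of (1), (2) and (3) is equivalent to $\Lambda=0$.

Assume (4), and consider a subsequence along which the convergence holds. Given $\delta,\eta>0$, choose a partition such that, apart from one cell of probability less than $\eta$, on each cell $I$ is constant and $\log U$ varies by less than $\delta/2$. Then (\ref{eq:kappa}) shows that $\kappa=0$ for this subsequence, so $Z_{N_n}\to Z$ weakly along it. Every subsequence contains such a subsequence, and (1) follows.

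Assume (3), which passes to subsequences. For each $l$, there are a partition $\cP_l$ and $\cP_l$-measurable indices $K^l_n$ with $\PP[r(N_n,K^l_n)>2^{-l}]<2^{-l}$ for large $n$. The values of $(\log K^l_n)_n$ on the cells of the $\cP_l$ form countably many real sequences. Pass to a subsequence along which all their differences converge in $[-\infty,\infty]$. Call two of them equivalent if the limit is finite, and pick one representative $(\log k_{n,i})_n$ from each class. Then there are finitely valued random variables $I_l$ and $s_l$ with $\log(K^l_n/k_{n,I_l})\to s_l$ pointwise.

Let $E_l$ be the event that $I_l\ne I_{l+1}$ or $|s_l-s_{l+1}|>2^{1-l}$. On $E_l$, we have $r(K^l_n,K^{l+1}_n)>2^{1-l}$ for large $n$, so $\PP[E_l]\le2^{1-l}$ by Fatou's lemma. By the Borel--Cantelli lemma, almost surely $I_l$ is eventually equal to some $I$, and $s_l$ converges to some finite $s$. On $\{I_l=I\}$,
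$$|\log(N_n/k_{n,I})-s|\le r(N_n,K^l_n)+|\log(K^l_n/k_{n,I_l})-s_l|+|s_l-s|.$$
Letting $n\to\infty$ and then $l\to\infty$ gives (4) with $U=e^s$.
\end{proof}

\section{An application in biostatistics}

We return to the group sequential trial of \cite{B16}; see also \cite{BIM18} for the sample mean of normal outcomes. We allow the analysis to concern other data than those which are monitored.

Let $(Y_i,V_i)_i$ be i.i.d.\ pairs. The monitored outcome $Y_i$ has mean $0$ and variance $1$, and $V_i$ is an arbitrary record, for instance of secondary outcomes. For a constant $C>0$, the final sample size is
$$N_n=\begin{cases}n&\text{if }|Y_1+\cdots+Y_n|\ge C\sqrt n,\\2n&\text{otherwise.}\end{cases}$$
Put $p=\PP[|Z|\ge C]$. It is shown in \cite{B16} that the last term of (\ref{eq:B}) equals $\min\{p,1-p\}$. This takes no account of how strongly $V_i$ and $Y_i$ are related.

Let $\cG=\sigma(V_1,V_2,\ldots)$ and let $\cH$ be trivial. Define $\tau\in[0,1]$ and $\psi$ by
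$$\tau^2=\operatorname{Var}\big(\EE[Y_1\mid V_1]\big),\qquad\psi(z)=\PP\left[\big|\tau z+\sqrt{1-\tau^2}\,Z\big|\ge C\right].$$

\begin{lem}\label{lem:trial}
We have $\kappa\langle(N_n)_n\rangle=\min_{0\le t\le1}\EE|\psi(Z)-t|$.
\end{lem}

\begin{proof}
Let $p_n$ be the conditional law of $N_n$ given $\cG$, and put $\pi_n=p_n(n)$. If $q$ has masses $t$ and $1-t$ at $n$ and $2n$, then $\rho_\delta(p_n,q)\le|\pi_n-t|$. If $q$ is arbitrary and $2\delta<\log2$, then the sets $\{n\}$ and $\{2n\}$ give $\rho_\delta(p_n,q)\ge|\pi_n-t|$ with $t=q(W(n,\delta))$. Hence
$$\kappa=\limsup_{n\to\infty}\min_{0\le t\le1}\EE|\pi_n-t|,$$
and it suffices to show that $\pi_n\to\psi(Z)$ weakly.

For $\tau=1$, the $Y_i$ are almost surely equal to $\cG$-measurable variables, and this is the central limit theorem. For $\tau<1$, put $e_i=Y_i-\EE[Y_i\mid V_i]$. Given $\cG$, the $e_i$ are independent and centred. By the strong law of large numbers, almost surely,
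$$\frac1n\sum_{i\le n}\EE[e_i^21_{\{|e_i|>R\}}\mid V_i]\to\EE[e_1^21_{\{|e_1|>R\}}]\qquad(R=0,1,2,\ldots).$$
So Lindeberg's theorem applies conditionally. Almost surely, the conditional distribution function of $n^{-1/2}\sum_{i\le n}e_i$ converges uniformly to that of $\sqrt{1-\tau^2}\,Z$. Since $n^{-1/2}\sum_{i\le n}\EE[Y_i\mid V_i]$ is $\cG$-measurable and converges weakly to $\tau Z$, the claim follows.
\end{proof}

\begin{thm}\label{thm:trial}
Let $(\xi_n)_n$ be statistics of the records $V_i$ which converge weakly to $\xi$ and satisfy Anscombe's condition. Then
\begin{equation}\label{eq:trial}
\lambda_w(\xi_{N_n}\to\xi)\le\min_{0\le t\le1}\EE|\psi(Z)-t|\le\tau^2\sqrt{p(1-p)}.
\end{equation}
The middle term equals $\min\{p,1-p\}$ if $\tau=1$, and is strictly smaller if $\tau<1$.
\end{thm}

\begin{proof}
The first inequality follows from Theorem \ref{thm:main} and Lemma \ref{lem:trial}. By Mehler's formula, $\psi$ arises from the indicator of $\{|z|\ge C\}$ by multiplying its $j$th Hermite coefficient by $\tau^j$. This indicator is even, so $\EE[\psi(Z)]=p$ and $\operatorname{Var}(\psi(Z))\le\tau^4p(1-p)$. Taking $t=p$ gives the second inequality.

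The choices $t=0$ and $t=1$ give $p$ and $1-p$, and the minimizers are exactly the medians of $\psi(Z)$. If $\tau=1$, then $\psi$ is $\{0,1\}$-valued, so $0$ or $1$ is a median. If $\tau<1$, then $0<\psi<1$, so neither is.
\end{proof}

If $\PP$ is atomless on $\cG$, then Theorem \ref{thm:exact}(i) shows that the first bound in (\ref{eq:trial}) is the best one valid for all $\cG$-measurable real sequences satisfying the hypotheses.

For a numerical illustration, take $p=0.05$ and $\tau\le0.2$, and consider the usual confidence interval for the mean of a secondary outcome with known finite variance. Theorem \ref{thm:B} bounds its asymptotic coverage error by $0.05$, whereas (\ref{eq:trial}) bounds it by $0.009$.

\end{document}
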